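\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Direct Proof of the FedLuck Bound for Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Asynchronous Federated Learning (AFL), local updating, gradient compression and staleness all perturb the global model. The main theorem of Song et al.\ on FedLuck bounds the average squared gradient in the presence of all three. We prove this theorem, with its original hypotheses and constants, from the triangle inequality and one completed square. The proof needs no analysis of the training process and bounds every iterate of every run. It is short because the theorem's learning rate condition makes the right-hand side at least $15G^2$, where $G$ is the assumed bound on the gradients. The theorem is therefore true but does not imply convergence. Two explicit instances show that the elementary bound $G^2$ is sharp for this algorithm, and that the vanishing rate stated as a corollary of the theorem fails under the stated assumptions.
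\end{abstract}

\section{Introduction}\label{sec:intro}

Asynchronous Federated Learning (AFL) lets a server update a shared model without waiting for its slowest devices. To save communication, a device may take several local steps and compress the result before uploading it. Song et al.~\cite{fedluck} proposed FedLuck, which chooses the number of local steps and the compression rate together. Their main theoretical result \cite[Theorem~1]{fedluck} bounds the average squared gradient in terms of these two parameters and the staleness.

Several related systems have been analyzed. Nguyen et al.~\cite{fedbuff} obtain a three-term bound of similar shape for buffered aggregation, using the perturbed iterate framework~\cite{mania}. Toghani and Uribe~\cite{toghani} remove their bounded gradient assumption. Other studies treat asynchronous SGD~\cite{sharper}, periodic aggregation~\cite{hu} and quantized updates~\cite{ortega}. On the negative side, uneven participation can bias the objective~\cite{wangji} and leave an error floor~\cite{anarchic}, and distributed top-$k$ compression without error feedback can diverge or stall~\cite{biased}.

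Upper bounds in this area are usually proved by following the training process. One applies a descent inequality, estimates the errors due to noise, local drift, delay and compression, and sums over the rounds. Song et al.\ defer their derivation to an external repository, which we have not examined, and we know of no other proof of their theorem.

This leads to our question: \textbf{How much of the training process must be analyzed to prove the FedLuck bound?} The answer is none of it. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{fedluck} in full in a few lines, using no earlier result. Only one of its four assumptions is needed, and the bound holds for each iterate separately.
\item We deduce that the bound never improves on the estimate $\|\nabla F\|^2\le G^2$, which is already contained in the assumptions.
\item Independently of the proof, we show that this estimate is sharp in the worst case and that the theorem cannot be extended to vanishing learning rates. The instances adapt known failure mechanisms \cite{anarchic,wangji,biased} to FedLuck.
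\end{itemize}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Federated Learning}

We use the model and notation of \cite{fedluck}. Each device $i\in\mathcal N=\{1,\dots,N\}$ has a dataset $D_i$ and a differentiable loss $F_i:\mathbb R^d\to\mathbb R$, the average of its sample losses. The global loss is
\begin{equation}
F(\mathbf w)=\frac1N\sum_{i\in\mathcal N}F_i(\mathbf w),
\end{equation}
and $\mathbf w^*$ is a minimizer of $F$. We write $\nabla F_i(\mathbf w,\xi)$ for the gradient on a sample $\xi$. All norms are Euclidean.

\subsection{AFL with Periodic Aggregation}

Let $\eta_l,\eta_g>0$ be the local and global learning rates. On receiving the global model $\mathbf w^t$, device $i$ sets $\mathbf w_i^{t,0}=\mathbf w^t$ and takes $k_i\ge1$ steps
\begin{equation}
\mathbf w_i^{t,j+1}=\mathbf w_i^{t,j}-\eta_l\nabla F_i(\mathbf w_i^{t,j},\xi_i^{t,j}),\qquad 0\le j<k_i.
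\end{equation}
It forms $\mathbf g_i^t=\mathbf w_i^{t,0}-\mathbf w_i^{t,k_i}$ and uploads $\tilde{\mathbf g}_i^t=C_{\delta_i}(\mathbf g_i^t)$. Here $\delta_i\in(0,1]$ is the compression rate, and $C_{\delta_i}$ keeps the $\delta_i d$ entries of largest magnitude and sets the others to zero.

The server aggregates at regular intervals. If $\mathbf S^t$ is the set of devices whose uploads arrive in round $t$, then
\begin{equation}
\mathbf w^{t+1}=\mathbf w^t-\frac{\eta_g}{|\mathbf S^t|}\sum_{i\in\mathbf S^t}\tilde{\mathbf g}_i^{\,t-\tau_i^t},
\end{equation}
and the new model is sent to the devices in $\mathbf S^t$. With fixed $k_i$ and $\delta_i$, the staleness $\tau_i^t$ is identified in \cite{fedluck} with the number $\tau_i$ of rounds that device $i$ needs to train and upload. Put $\tau_{max}=\max_i\tau_i$.

The bound in \cite{fedluck} involves a single pair $(k,\delta)$, later taken to be that of the stalest device. Our proof uses only $k\ge1$ and $\delta\le1$. It therefore covers both common and device-dependent parameters.

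\section{The Direct Approach to the FedLuck Bound}\label{sec:main}

We begin with an example that suggests the proof. We then state the assumptions and the theorem, and prove it.

\subsection{An Illustrative Example of Motivation}

The theorem requires $Q_l=1-6(1-\eta_lk)^2$ to be nonnegative. Most learning rate conditions ask for small steps, but this one also excludes them, since it says that $|\eta_lk-1|\le1/\sqrt6$. At the center of this range, $\eta_lk=1$ and $Q_l=1$, so the last term of Eq.~\eqref{eq:main} below is at least $18k^2G^2$. The left-hand side is at most $G^2$. The same comparison works throughout the range.

\subsection{The Theorem and Its Proof}

\textbf{Theoretical Analysis.} Song et al.\ make four assumptions, each for all $i\in\mathcal N$ and all $\mathbf w,\mathbf x,\mathbf y\in\mathbb R^d$.

\smallskip
\textbf{Assumption 1.} (Bounded local variance).
\[\mathbb E_{\xi\sim D_i}\|\nabla F_i(\mathbf w,\xi)-\nabla F_i(\mathbf w)\|\le\sigma.\]

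\textbf{Assumption 2.} (Bounded function heterogeneity).
\[\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta_i^2,\qquad\text{with }\zeta^2:=\tfrac1N\textstyle\sum_i\zeta_i^2.\]

\textbf{Assumption 3.} ($L$-smooth).
\[\|\nabla F_i(\mathbf y)-\nabla F_i(\mathbf x)\|\le L\|\mathbf y-\mathbf x\|.\]

\textbf{Assumption 4.} (Bounded gradient).
\[\|\nabla F_i(\mathbf w)\|\le G.\]

\textbf{Theorem 1} (Song et al.~\cite{fedluck})\textbf{.} \textit{Let Assumptions 1--4 hold, and start all devices at $\mathbf w^0$. Suppose that $\eta_g,\eta_l\le1/L$ and $Q_l=1-6(1-\eta_lk)^2\ge0$. Put $B_1=18(\sigma^2+\zeta^2+G^2)$ and $B_2=6(\sigma^2+\zeta^2)$. Then for every $T\ge1$,}
\begin{equation}\label{eq:main}
\begin{split}
\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf w^t)\|^2\le{}&
\frac{2[F(\mathbf w^0)-F(\mathbf w^*)]}{\eta_gQ_lT}
+\frac{\eta_l^2k^2[(1-\delta)B_1+B_2]}{Q_l}\\
&+\frac{\eta_l^2k^4[2\tau_{max}^2(2-\delta)+1]B_1}{Q_l}.
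\end{split}
\end{equation}

We have dropped an unmatched parenthesis from the second term as printed in \cite{fedluck}. At $Q_l=0$ the right-hand side may be read as $+\infty$, or both sides may be multiplied by $Q_l$. We prove the multiplied form, which covers both readings.

\smallskip
\textbf{Proof.} By the triangle inequality and Assumption~4, every $\mathbf w$ satisfies
\begin{equation}\label{eq:G}
\|\nabla F(\mathbf w)\|\le\frac1N\sum_{i\in\mathcal N}\|\nabla F_i(\mathbf w)\|\le G.
\end{equation}
Completing the square gives
\begin{equation}\label{eq:square}
Q_l=-6\eta_l^2k^2+12\eta_lk-5=\tfrac65\eta_l^2k^2-\tfrac15(6\eta_lk-5)^2\le\tfrac65\eta_l^2k^2.
\end{equation}
Since $k\ge1$, $\delta\le1$ and $B_1\ge18G^2$, it follows for every $t$ that
\begin{equation}\label{eq:pointwise}
Q_l\|\nabla F(\mathbf w^t)\|^2\le\tfrac65\eta_l^2k^2G^2\le\eta_l^2k^4[2\tau_{max}^2(2-\delta)+1]B_1.
\end{equation}
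Average over $t$, and add to the right-hand side the nonnegative quantities $2[F(\mathbf w^0)-F(\mathbf w^*)]/(\eta_gT)$ and $\eta_l^2k^2[(1-\delta)B_1+B_2]$. The result is Eq.~\eqref{eq:main} multiplied by $Q_l$. \qed

\smallskip
The proof uses neither Assumptions 1--3 nor the conditions $\eta_g,\eta_l\le1/L$. It holds for every realization of the samples and arrival times, hence also in expectation. In fact, it applies to any sequence of points $\mathbf w^t$. The next statement measures the slack.

\smallskip
\textbf{Corollary 1.} \textit{If $Q_l>0$, the last term of Eq.~\eqref{eq:main} is at least}
\begin{equation}
15k^2[2\tau_{max}^2(2-\delta)+1](\sigma^2+\zeta^2+G^2)\ge15G^2,
\end{equation}
\textit{while the left-hand side of Eq.~\eqref{eq:main} is at most $G^2$.}

\smallskip
\textbf{Proof.} Eq.~\eqref{eq:square} gives $18\eta_l^2k^2/Q_l\ge15$, which is the first claim. The second is Eq.~\eqref{eq:G}. \qed

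\smallskip
This reasoning depends on the form of $Q_l$. It does not prove the FedBuff bound~\cite{fedbuff}, whose hypotheses allow arbitrarily small local learning rates.

\section{Test Instances}\label{sec:instances}

One might suspect that our proof misses a convergence guarantee that a longer argument would give, or that it relies on a misprint in $Q_l$. We address both concerns with two instances on which the training process can be solved exactly. Nothing in this section is needed for Theorem~1.

The first instance uses the bias caused by uneven participation, as in \cite{anarchic,wangji}. The second uses cancellation between compressed gradients, an idea we take from Beznosikov et al.~\cite[Sec.~5.2]{biased}. We only arrange these effects to fit periodic aggregation and Assumptions 1--4.

\subsection{Tasks}

Fix $G,L>0$ and an integer $k\ge1$, and put $R=(1+1/L)kG/L$. Define $h:\mathbb R\to\mathbb R$ by $h(0)=0$ and
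\begin{equation}
h'(s)=\max\bigl\{0,\;G-L\max\{0,|s|-R\}\bigr\}.
\end{equation}
The derivative $h'$ is $L$-Lipschitz, takes values in $[0,G]$, equals $G$ on $[-R,R]$, and vanishes for $|s|\ge R+G/L$. Thus $h$ is bounded and attains its minimum. In both tasks $\mathbf w^0=\mathbf 0$, and every device holds one sample and uses the same $k$ and $\delta$. We write $u$ and $v$ for the first and second coordinates of $\mathbf w$.

\smallskip
\textbf{Task A (unequal speeds).} Take any $N\ge2$, any $d$ and any $\delta\in\{1/d,\dots,1\}$. With $c=(N-1)/(N+1)$, let
\begin{equation}
F_1=-c\,h(u),\qquad F_2=\dots=F_N=h(u).
\end{equation}
Since $N-1-c=cN$, we have $F=c\,h(u)$. Device 1 needs one round per upload and the others need two. Hence $\mathbf S^t=\{1\}$ for even $t$ and $\mathbf S^t=\mathcal N$ for odd $t$.

\smallskip
\textbf{Task B (equal speeds).} Take $N=d=2$ and $\delta=1/2$, and let
\begin{equation}
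F_1=\tfrac45h(u)+\tfrac35h(v),\qquad F_2=-\tfrac45h(u)+\tfrac35h(v).
\end{equation}
Then $F=\frac35h(v)$. Both devices upload in every round.

\smallskip
In each task $F$ has a minimizer, and Assumptions 1--4 hold with $\sigma=0$, $\zeta_i=2G$ and the given $L$ and $G$. Neither task depends on $T$ or on the learning rates.

\subsection{Results}

\textbf{Proposition 1.} \textit{For all $\eta_g,\eta_l\in(0,1/L]$ and all $t\ge0$, the value of $\|\nabla F(\mathbf w^t)\|^2$ is $c^2G^2$ in Task A and $\frac9{25}G^2$ in Task B.}

\smallskip
\textbf{Proof.} Put $a=\eta_lkG$, so that $(1+\eta_g)a\le R$. A local run changes each coordinate by at most $a$. If it starts with all coordinates in $[0,\eta_ga]$, they therefore remain in $[-R,R]$, where $h'=G$.

In Task A, such a run gives the update $-ca\,\mathbf e_1$ on device 1 and $a\,\mathbf e_1$ on the others, where $\mathbf e_1$ is the first unit vector. Compression leaves these vectors unchanged, and their mean over all devices is $ca\,\mathbf e_1$. So, as long as all earlier global models have coordinates in $[0,\eta_ga]$, an even round adds $\eta_gca\,\mathbf e_1$ and an odd round subtracts it. By induction, $\mathbf w^t$ alternates between $\mathbf 0$ and $\eta_gca\,\mathbf e_1$. At both points $\nabla F=cG\,\mathbf e_1$.

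In Task B, the runs from $\mathbf 0$ give the updates $a(\pm\frac45,\frac35)$. These are compressed to $a(\pm\frac45,0)$ and cancel. Hence $\mathbf w^t=\mathbf 0$ and $\nabla F(\mathbf w^t)=(0,\frac35G)$ for all $t$. \qed

\smallskip
\textbf{The sharpness of $G^2$.} Choose $L\le k$, $\eta_l=1/k$ and $\eta_g\le1/L$, so that all hypotheses of Theorem~1 hold. In Task A, $c\to1$ as $N\to\infty$. Thus the bound $G^2$ in Corollary~1 cannot be replaced by $\theta G^2$ for any absolute constant $\theta<1$, even in the limit $T\to\infty$. This is a worst-case statement. It does not exclude better bounds when $\sigma$ and $\zeta$ are small relative to $G$.

\smallskip
\textbf{The impact of vanishing learning rates.} Corollary~1 of \cite{fedluck} takes $\eta_g=\mathcal O(\sqrt{k/T})$ and $\eta_l=\mathcal O(T^{-1/4}k^{-5/2}\delta^{-1/4})$. For a fixed system, it asserts that the average squared gradient is $\mathcal O(T^{-1/2})$. With these choices $Q_l\to-5$, so Theorem~1 does not apply for large $T$. Moreover, both learning rates are eventually below $1/L$, and Proposition~1 then makes the average a positive constant. That rate is therefore false under Assumptions 1--4. It fails without compression (Task A with $\delta=1$), and it fails with full participation (Task B).

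\smallskip
\textbf{The necessity of excluding small steps.} Suppose that $Q_l$ were replaced by a quantity, independent of $T$, that stays above a positive constant as $\eta_l\to0$. An example is $1-6\eta_l^2k^2L^2$. In Task B, fix $\eta_g=1/L$ and take $\eta_l\le1/L$ so small that the last two terms of Eq.~\eqref{eq:main} sum to less than $\frac9{25}G^2$. The first term tends to zero with $T$, so the inequality eventually fails. No such change to $Q_l$ can therefore give a true theorem.

\section{Conclusion}

We proved the main theorem of \cite{fedluck}, with unchanged hypotheses and constants, from the two inequalities $\|\nabla F\|\le G$ and $Q_l\le\frac65\eta_l^2k^2$. The proof shows that the theorem is a consequence of the bounded gradient assumption and does not distinguish FedLuck from any other way of choosing iterates. Our instances show that a guarantee of convergence to stationarity would require further assumptions or a change to the algorithm. These findings concern the theory only, and do not bear on the savings in time and communication that Song et al.\ measured.

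\end{document}
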